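# The Best Variable Order for Johnson's Algorithm for MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well Johnson's algorithm for MAX SAT performs if its variables are presented in the best possible order. The tie-breaking rule is arbitrary but fixed, and the order may depend on it. Poloczek and Schnitger showed that every 2CNF formula has an order leading to an optimal assignment, and that this fails for 3CNF formulae. We show that the approximation ratio of the best order is exactly $\frac{22}{27}\approx 0.8148$ for 3CNF formulae. For clauses of arbitrary length it lies between $\frac{13}{16}=0.8125$ and $\frac{22}{27}$.

We also find good orders efficiently. A deterministic algorithm, which does not use linear programming, computes an order on which Johnson's algorithm has ratio $\frac34$. It needs a linear number of arithmetic operations if the clause length is bounded. Semidefinite programming yields an order with expected ratio $0.76$.

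## 1 Introduction

An instance of MAX SAT is a CNF formula with a nonnegative weight $w_c$ for each clause $c$. The task is to find an assignment that maximizes the weight of the satisfied clauses.

Johnson's algorithm [9] fixes the variables one after the other. A clause that is not yet satisfied and has $k$ unassigned literals supports each of them with weight $w_c2^{-k}$, and the current variable receives the value with the larger support. The order of the variables is left open. Chen, Friesen and Zheng [3] proved that the worst order has approximation ratio $\frac23$. Costello, Shapira and Tetali [4] showed that a random order achieves $\frac23+c$ for a small constant $c>0$, whereas Poloczek and Schnitger [12] showed that it does not achieve more than $0.746$. Choosing the next variable greedily has its limits too: deterministic adaptive priority algorithms, in the input model of [11, 13], do not exceed $\frac{\sqrt{33}+3}{12}\approx0.729$.

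The ratio $\frac34$ was reached by other decision rules. Yannakakis [14] and Goemans and Williamson [6] use linear programming. The Slack–Algorithm of [12] and the algorithm of Buchbinder, Feldman, Naor and Schwartz [2] use random decisions, and Poloczek, Schnitger, Williamson and van Zuylen [13] gave a deterministic two-pass algorithm. No online algorithm does better [10]. Semidefinite programming leads to larger ratios [7, 1], recently to $\frac56$ [5].

How much can be gained if Johnson's rule is kept and only the order is chosen well? Poloczek and Schnitger [12, Theorem 3.1] proved that every 2CNF formula has an order on which the algorithm is optimal, and they gave a 3CNF formula without such an order. We are not aware of any work on how much the best order can lose. For general formulae, the best published guarantee we know is the bound $\frac23+c$ inherited from random orders.

### 1.1 Our Contributions.

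Clauses are nonempty and contain no variable twice, and every variable occurs in some clause. We write $W$ for the total weight, $\mathrm{Val}(\pi)$ for the weight satisfied by an assignment $\pi$, and Opt for its maximum. Sat is the weight satisfied by Johnson's algorithm, and $M=\sum_c|c|^2$.

We fix a deterministic tie-breaking rule, which may depend on the current variable and on earlier decisions. Our orders may depend on this rule, whereas [12] asks for one order that serves all rules. In statements on running time the weights are integers and a tie is resolved in constant time, as with Johnson's own rule of choosing "true".

**Theorem 1.1.** *For every CNF formula and every assignment $\pi$ there is an order with*
$$\mathrm{Sat}\ \ge\ \frac{10\,\mathrm{Val}(\pi)+3W}{16}.$$
*For 3CNF formulae there is an order with*
$$\mathrm{Sat}\ \ge\ \frac{17\,\mathrm{Val}(\pi)+5W}{27}.$$
*In particular, the best order achieves $\frac{13}{16}\mathrm{Opt}$, resp. $\frac{22}{27}\mathrm{Opt}$. Given $\pi$, both orders can be computed with $O(M)$ arithmetic operations.*

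The bound for 3CNF formulae is tight.

**Theorem 1.2.** *There are satisfiable Horn formulae $\phi_n$ with clauses of length at most three such that $\mathrm{Sat}\le\big(\frac{22}{27}+O(\frac1n)\big)\mathrm{Opt}$ for every order and every tie-breaking rule.*

For clauses of arbitrary length we do not determine the exact ratio, but the two bounds differ by only $\frac1{432}$. We also show that the ratio is strictly smaller than $\frac{22}{27}$ once clauses of length five are allowed.

Theorem 1.1 needs a good assignment to find a good order. The next result does not.

**Theorem 1.3.** *(a) A deterministic algorithm computes, for any CNF formula and with $O(M)$ arithmetic operations, an order with*
$$\mathrm{Sat}\ \ge\ \frac{2\,\mathrm{Opt}+W}{4}\ \ge\ \frac34\,\mathrm{Opt}.$$
*(b) A randomized polynomial time algorithm computes an order with $\mathbb E[\mathrm{Sat}]\ge0.76\cdot\mathrm{Opt}$.*

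Part (a) is the guarantee of the Slack–Algorithm. Thus Johnson's original rule matches that algorithm after a deterministic reordering, which takes linear time for bounded clause length. Part (b) shows that $\frac34$ is no barrier for efficiently computed orders. We do not improve the best known ratios for MAX SAT itself.

Our main tool is a way of steering the algorithm. We cannot dictate its decisions, but the order alone lets it collect the linear and the quadratic part of the objective function at any prescribed point (Lemma 2.2). We then damp the terms of higher degree by moving this point towards the origin. Damping is a known device, used by Hast [8] for constraint satisfaction and by Deng [5] for MAX SAT.

### 1.2 Organisation of the Paper.

We examine a single step in Sect. 2.1 and sum over all steps in Sect. 2.2. Damping is introduced in Sect. 2.3, and Theorem 1.1 is proved in Sect. 2.4. The two parts of Theorem 1.3 are shown in Sect. 3.1 and Sect. 3.2. The appendix contains the hard formulae of Theorem 1.2.

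## 2 A $\frac{13}{16}$ Approximation

We represent true by $1$ and false by $-1$. A partial assignment is a vector $t\in\{-1,0,1\}^n$, where $t_x=0$ means that $x$ is *free*. For a clause $c$ with variables $x_1,\dots,x_k$, let $\varepsilon_i=1$ if $x_i$ appears positively and $\varepsilon_i=-1$ otherwise. The multilinear polynomial
$$f(t)=\sum_c w_c\Big(1-\prod_{i=1}^{|c|}\frac{1-\varepsilon_it_{x_i}}2\Big)=\sum_T f_T\prod_{x\in T}t_x$$
is the expected satisfied weight if the free variables are set uniformly at random.

### 2.1 A Single Step of Johnson's Algorithm.

For a free variable $x$, the derivative $\partial_xf(t)$ is the support for $x=1$ minus the support for $x=-1$. Setting $x=b$ changes $f$ by $b\,\partial_xf(t)$. Hence, as in Yannakakis' interpretation [14], Johnson's algorithm follows the sign of $\partial_xf(t)$ and increases $f$ by $|\partial_xf(t)|$.

Let $r\in\{-1,0,1\}^n$ be a *reference*. We call $x$ *active* if it is free and $r_x\ne0$. For the set $R$ of active variables we define the *drift*
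$$L=\sum_{x\in R}r_x\,\partial_xf(t).$$
The procedure in Fig. 1 always presents a variable whose term in this sum has the sign of the drift. Such a variable exists whenever $L\neq0$.

---

**procedure** STEER(formula $\phi$, reference $r$)

1. Set $t\leftarrow0$.
2. While there is an active variable:
   - if $L\ne0$, choose an active $x$ with $L\cdot r_x\partial_xf(t)>0$;
   - if $L=0$, choose any active $x$;
   - append $x$ to the order and let Johnson's algorithm fix it.
3. Append the remaining variables in any order.

Figure 1: Steering Johnson's algorithm

---

**Lemma 2.1.** *If a pass of the loop fixes $x$ and leads from $t,L$ to $t',L'$, then*
$$f(t')+|L'|\ \ge\ f(t)+|L|+\sum_{y\in R\setminus\{x\}}r_xr_y\,\partial_x\partial_yf(t).$$

*Proof.* Let $\theta r_x$ be the value assigned to $x$, where $\theta\in\{-1,1\}$. Johnson's rule gives $\theta r_x\partial_xf(t)=|\partial_xf(t)|$. Moreover $\theta L=|L|$: this is trivial for $L=0$, and it follows from the choice of $x$ otherwise. By multilinearity,
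$$L'=L-r_x\partial_xf(t)+\theta\sum_{y\in R\setminus\{x\}}r_xr_y\,\partial_x\partial_yf(t).$$
Therefore
$$|L'|\ \ge\ \theta L'\ =\ |L|-|\partial_xf(t)|+\sum_{y\in R\setminus\{x\}}r_xr_y\,\partial_x\partial_yf(t).$$
We add $f(t')=f(t)+|\partial_xf(t)|$ and obtain the claim. □

### 2.2 Summing over All Steps.

The last term in Lemma 2.1 does not depend on whether the algorithm agrees with the reference on $x$. This is why the quadratic part of $f$ is collected in full.

**Lemma 2.2.** *The order produced by STEER satisfies*
$$\mathrm{Sat}\ \ge\ f_\emptyset+\sum_xf_{\{x\}}r_x+\sum_{\{x,y\}}f_{\{x,y\}}r_xr_y-\sum_{|T|\ge3}|f_T|\prod_{x\in T}|r_x|.$$

*Proof.* Initially $f(0)=f_\emptyset$ and $L=\sum_xf_{\{x\}}r_x$. When the loop ends we have $L=0$, and later steps do not decrease $f$. By Lemma 2.1 it remains to add up the terms $r_xr_y\partial_x\partial_yf(t)$, which we do for each monomial $T$ separately.

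The monomial contributes
$$f_T\,r_xr_y\prod_{v\in T\setminus\{x,y\}}t_v$$
if $x,y\in T$, and nothing otherwise. The product vanishes unless all other variables of $T$ are already fixed. Hence $T$ contributes only if $|T|\geq2$ and all its variables are initially active. In that case it contributes exactly once, namely when its second to last variable is fixed. The contribution is $f_Tr_xr_y$ if $|T|=2$, and it is at least $-|f_T|$ if $|T|\ge3$. □

The proof uses only that $f$ is multilinear. So the lemma applies to the method of conditional expectations for any function on the Boolean cube.

### 2.3 How to Damp the Long Monomials?

We now admit fractional references $z\in[-1,1]^n$. For a clause $c$ of length $k$, let $a_i=\varepsilon_iz_{x_i}$ be the values of its literals, and define
$$\mathrm{loss}_c(z)=2^{-k}\Big(1-\sum_ia_i+\sum_{i<j}a_ia_j+\sum_{|I|\ge3}\ \prod_{i\in I}|a_i|\Big),$$
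where $I$ ranges over subsets of $\{1,\dots,k\}$.

**Lemma 2.3.** *Given $z\in[-1,1]^n$, an order with*
$$\mathrm{Sat}\ \ge\ W-\sum_cw_c\,\mathrm{loss}_c(z)$$
*can be computed with $O(M)$ arithmetic operations.*

*Proof.* If $z\in\{-1,0,1\}^n$, we apply Lemma 2.2 and bound each $|f_T|$ by the sum of $w_c2^{-|c|}$ over the clauses that contain all variables of $T$.

In general, the total loss is an affine function of $z_x$ on the segment between $0$ and the sign of $z_x$. Hence we can move $z_x$ to one of the two endpoints without increasing the total loss. We do so for all variables in turn and then call STEER.

The sum over $I$ is $\prod_i(1+|a_i|)$ minus its terms of degree at most two, so $\mathrm{loss}_c$ can be evaluated with $O(|c|)$ operations. In STEER we maintain the derivatives of the free variables, the drift, and the lists of active variables with a positive, resp. negative term. In both parts a variable costs $O(|c|)$ operations for each clause $c$ containing it. □

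Assume that $|z_x|\le s$ for all $x$, and set $\kappa_k(s)=(1+s)^k-ks-\binom k2s^2$. Then
$$2^k\,\mathrm{loss}_c(z)\ \le\ \kappa_k(s)-\sum_ia_i+\sum_{i<j}a_ia_j\ \le\ (1+s)^k. \tag{2.1}$$

### 2.4 The Order and Its Performance.

Damping is harmful for unit clauses. We compensate with a first phase in which we present every variable that Johnson's algorithm sets according to $\pi$. A phase of this kind also opens the proof for 2CNF formulae in [12].

For parameters $s,\lambda\in[0,1]$, integers $j,h\ge0$ and $k=j+h$, we define
$$\mathrm{cost}(j,h)=2^{-k}\Big((1+s)^k-2sh-2s^2jh-(s+\lambda)(j-h)\Big).$$

**Lemma 2.4.** *Assume that, whenever $1\le j+h\le K$,*
$$\mathrm{cost}(j,h)\le\frac{1-\lambda}2\ \text{ if } j\ge1,\qquad \mathrm{cost}(j,h)\le\frac{1+\lambda}2\ \text{ if } j=0. \tag{2.2}$$
*Then, given a formula with clauses of length at most $K$ and an assignment $\pi$, an order with*
$$\mathrm{Sat}\ \ge\ \lambda\,\mathrm{Val}(\pi)+\frac{1-\lambda}2\,W$$
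*can be computed with $O(M)$ arithmetic operations.*

*Proof.* After renaming literals, $\pi$ is the all-ones assignment. As long as there is a free variable $x$ with $\partial_xf(t)>0$, we append it to the order, and the algorithm sets it to one.

Let $t$ be the partial assignment at the end of this phase. Each clause is now satisfied, falsified, or *alive*. Say that an alive clause has $j$ positive and $h$ negative free literals, and let $k=j+h$. Then $j\ge1$ iff $\pi$ satisfies the clause. Since no free variable has a positive derivative,
$$\Lambda:=\sum_{x\text{ free}}\partial_xf(t)=\sum_{c\text{ alive}}w_c2^{-k}(j-h)\ \le\ 0.$$

In the second phase we apply Lemma 2.3 to the remaining formula, with $z_x=-s$ for all free $x$. The loss of an alive clause is
$$2^{-k}\Big(\kappa_k(s)+s(j-h)+s^2\big(\tbinom k2-2jh\big)\Big)=2^{-k}\big((1+s)^k-2sh-2s^2jh\big).$$
Thus $W-\mathrm{Sat}$ is at most the weight falsified in the first phase plus the weighted sum of these losses. To this upper bound we add the two nonnegative quantities $-(s+\lambda)\Lambda$ and $(1-\lambda)(f(t)-f(0))$.

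Write $f(t)-f(0)=\sum_cw_cg_c$, where $g_c$ is the change in the probability that $c$ is satisfied. Per unit of weight, a clause now contributes as follows.

- If $c$ was satisfied in the first phase, then $\pi$ satisfies $c$ and $g_c=2^{-|c|}\le\frac12$. The contribution is at most $\frac{1-\lambda}2$.
- If $c$ was falsified in the first phase, then $\pi$ falsifies $c$ and $g_c=-(1-2^{-|c|})\le-\frac12$. The contribution is at most $1-\frac{1-\lambda}2=\frac{1+\lambda}2$.
- If $c$ is alive, then $g_c\le0$, and the contribution is at most $\mathrm{cost}(j,h)$.

With (2.2) we obtain
$$W-\mathrm{Sat}\ \le\ \frac{1-\lambda}2\,\mathrm{Val}(\pi)+\frac{1+\lambda}2\,\big(W-\mathrm{Val}(\pi)\big),$$
which is the claim. The first phase is implemented in the same way as STEER. □

*Proof of Theorem 1.1.* For general formulae we choose $s=\frac12$ and $\lambda=\frac58$. Then
$$2^k\,\mathrm{cost}(j,h)=\Big(\frac32\Big)^k-\frac{9j}8+\frac h8-\frac{jh}2.$$
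For $j=0$ the cost is $(\frac34)^k+\frac k8\,2^{-k}\le\frac34+\frac1{16}=\frac{13}{16}$, as required.

Now let $j\ge1$. For fixed $k$ the right hand side is convex in $j$. It equals $(\frac32)^k-\frac{3k+6}8$ at $j=1$, and it has the value $(\frac32)^k-\frac{9k}8$, which is no larger, at $j=k$. Hence
$$\mathrm{cost}(j,h)\ \le\ \Big(\frac34\Big)^k-\frac{3k+6}{2^{k+3}}.$$
This bound equals $\frac3{16}$ for $k=1,2,3$. It is $\frac{45}{256}$ for $k=4$ and $\frac{159}{1024}$ for $k=5$, and it is less than $(\frac34)^6$ for $k\ge6$. The last three numbers are smaller than $\frac3{16}$, and (2.2) holds for every $K$.

For 3CNF formulae we choose $s=\frac23$ and $\lambda=\frac{17}{27}$. The costs are:

| $(j,h)$ | (1,0) | (2,0) | (1,1) | (3,0) | (2,1) | (1,2) | (0,1) | (0,2) | (0,3) |
|---|---|---|---|---|---|---|---|---|---|
| $216\cdot\mathrm{cost}$ | 40 | 10 | 30 | 20 | 6 | 40 | 176 | 146 | 122 |

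Since $\frac{1-\lambda}2=\frac{40}{216}$ and $\frac{1+\lambda}2=\frac{176}{216}$, condition (2.2) holds for $K=3$. □

**Remark:** For $K=2$ we may choose $s=\lambda=1$, and we recover the optimal orders of [12] for a fixed tie-breaking rule. For $K=3$, the tight entries with $j\geq1$ are $(1,0)$ and $(1,2)$. These are the two clause types of the hard formulae in the appendix.

## 3 How to Find a Good Order?

By Lemma 2.3 it suffices to find a fractional reference with small total loss. We first do so in a single pass and then with semidefinite programming.

### 3.1 A $\frac34$ Approximation without Linear Programming.

We compute $z\in[-\frac12,\frac12]^n$ one coordinate at a time, in any fixed sequence. The pass follows the pattern of [12, 2, 13]: each decision is balanced so that it can be charged against either value of an optimal assignment. However, we have to control the loss, which may exceed the probability that a clause is falsified, and this requires different coefficients.

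Clauses of length at least five are ignored, since (2.1) bounds their loss by $(\frac34)^5<\frac14$. Consider a clause of length $k\le4$ and list its literals in the sequence of the pass. We set $A_i=a_1+\dots+a_{i-1}$ and
$$\gamma_i=\frac{k-i+1}2,\quad\tau_i=\frac12\quad\text{for }i<k,\qquad\gamma_k=1,\quad\tau_k=0.$$
When the pass reaches $x$, we compute
$$D_x=\sum_cw_c2^{-k}\,\varepsilon_i\,(\gamma_i-A_i)\qquad\text{and}\qquad B_x=\sum_cw_c2^{-k}\,\tau_i.$$
The sums run over the clauses of length at most four that contain $x$, and $i$ is the position of $x$ in $c$. Both quantities depend only on earlier coordinates. We choose
$$z_x=\frac{D_x}{2(|D_x|+B_x)},$$
with $z_x=0$ if $D_x=0$. To keep the numbers short, we round $z_x$ towards zero to a multiple of $\frac1{8W}$. (We may assume $W\ge1$.)

Fix an optimal assignment $\pi$, and let $\sigma_i=\varepsilon_i\pi_{x_i}$ be the value of the $i$th literal of $c$ under $\pi$. For $k\le4$ we define
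$$\mathrm{charge}_c=2^{-k}\sum_{i=1}^k\Big(\big(\tfrac{\sigma_i}2-a_i\big)(\gamma_i-A_i)-\tau_i\sigma_ia_i\Big).$$
Longer clauses have charge zero.

**Lemma 3.1.** $\sum_cw_c\,\mathrm{charge}_c\le\frac18$.

*Proof.* The terms belonging to the variable $x$ add up to
$$\big(\tfrac{\pi_x}2-z_x\big)D_x-\pi_xz_xB_x. \tag{3.3}$$
First consider $z_x$ before rounding. If $\pi_xD_x\ge0$, then (3.3) equals $\frac12|D_x|-|z_x|(|D_x|+B_x)=0$. Otherwise it equals $-\frac12|D_x|-|z_x||D_x|+|z_x|B_x$, which is at most zero.

Rounding increases (3.3) by at most $(|D_x|+B_x)/(8W)$. For $k=1,2,3,4$, the sum $\sum_i(|\gamma_i-A_i|+\tau_i)$ is at most $1,3,6,10$ respectively, and hence at most $2^k$. Thus $\sum_x(|D_x|+B_x)\le W$, and the claim follows. □

**Lemma 3.2.** *The difference $\mathrm{loss}_c(z)-\mathrm{charge}_c$ is at most $\frac14$ if $\pi$ satisfies $c$, and at most $\frac34$ otherwise.*

*Proof.* We may assume $k\le4$. Write $\kappa_k=\kappa_k(\frac12)$. We apply (2.1) and observe that $\sum_{i<j}a_ia_j=\sum_ia_iA_i$. The quadratic terms cancel, and we get
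$$2^k(\mathrm{loss}_c-\mathrm{charge}_c)\ \le\ \kappa_k-\frac12\sum_i\gamma_i\sigma_i+\sum_ia_i\Big(\gamma_i-1+\tau_i\sigma_i+\frac12\sum_{l>i}\sigma_l\Big).$$
Let $p_i$ be the number of positions $l\ge i$ with $\sigma_l=1$. The coefficient of $a_i$ is $p_i-1$ for $i<k$, and the coefficient of $a_k$ is zero. We set $\Gamma_k=\kappa_k+\frac12\sum_i\gamma_i$ and use $|a_i|\le\frac12$. Then the right hand side is at most
$$\Gamma_k-\sum_{i:\,\sigma_i=1}\gamma_i+\frac12\sum_{i<k}|p_i-1|. \tag{3.4}$$

If no literal is true under $\pi$, then (3.4) equals $\Gamma_k+\frac{k-1}2$. If exactly one literal is true, at position $q$ say, then (3.4) equals
$$\Gamma_k-\gamma_q+\tfrac12\max\{k-1-q,0\}=\Gamma_k-1.$$
Each further true literal at a position $l<q$ changes (3.4) by $\frac l2-\gamma_l=l-\frac{k+1}2$. This change is positive only for $k=4$ and $l=3$, where it is $\frac12$. We obtain the following bounds.

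| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_k$ | 1 | 1 | 9/8 | 25/16 |
| $\Gamma_k$ | 3/2 | 2 | 23/8 | 69/16 |
| (3.4), if $\pi$ satisfies $c$ | 1/2 | 1 | 15/8 | 61/16 |
| (3.4), if $\pi$ falsifies $c$ | 3/2 | 5/2 | 31/8 | 93/16 |

The entries of the last two rows are at most $\frac14\cdot2^k$ and $\frac34\cdot2^k$ respectively. □

*Proof of Theorem 1.3(a).* The pass needs a linear number of operations. We hand its result to Lemma 2.3. By Lemmas 3.1 and 3.2,
$$\mathrm{Sat}\ \ge\ W-\frac14\mathrm{Opt}-\frac34(W-\mathrm{Opt})-\frac18\ =\ \frac{2\,\mathrm{Opt}+W}4-\frac18.$$
Since $4\,\mathrm{Sat}$ and $2\,\mathrm{Opt}+W$ are integers, the term $\frac18$ can be dropped. □

### 3.2 Beyond $\frac34$.

We combine hyperplane rounding with a direct use of the fractional solution, following the schemes of Goemans and Williamson [7] and Deng [5].

Set $s=\frac35$ and consider references $z=sy$ with $y\in[-1,1]^n$. For a clause $c$ of length $k$, let $y_1,\dots,y_k$ be the values of its literals. Then (2.1) can be rewritten as
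$$1-\mathrm{loss}_c(sy)\ \ge\ 1-0.8^k+2^{-k}P_c(y),\quad\text{where}\quad P_c(y)=s\sum_i(1+y_i)+s^2\sum_{i<j}(1-y_iy_j). \tag{3.5}$$

*Proof of Theorem 1.3(b).* Our semidefinite program has a unit vector $v_0$, a unit vector $v_x$ for each variable, and a number $u_c\in[0,1]$ for each clause. Within a clause we write $v_i=\varepsilon_iv_{x_i}$ and $b_i=\langle v_0,v_i\rangle$. With $\beta_k=2s+2s^2(k-1)$, we maximize $\sum_cw_cu_c$ subject to
$$u_c\le\sum_i\frac{1+b_i}2,\qquad\beta_ku_c\le s\sum_i(1+b_i)+s^2\sum_{i<j}\big(1-\langle v_i,v_j\rangle\big).$$
This is a relaxation of MAX SAT. Indeed, for an assignment with $m$ true literals in $c$, the last right hand side is $2sm+2s^2m(k-m)$. This function of $m$ is concave, and it is at least $\beta_k$ at $m=1$ and at $m=k$. In polynomial time we find a feasible solution of value at least $0.999\cdot\mathrm{Opt}$. We then use one of two references, each with probability $\frac12$.

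For the first reference we draw a random hyperplane through the origin, and set $y_x=1$ if $v_x$ is on the side of $v_0$ and $y_x=-1$ otherwise. By [7], any two unit vectors $v,v'$ are separated with probability at least $\alpha\,(1-\langle v,v'\rangle)/2$, where $\alpha=0.878$. We apply this to the pairs $v_i,v_j$ and $v_i,-v_0$, and get $\mathbb E[P_c(y)]\ge\alpha\beta_ku_c$.

The second reference is $y_x=\langle v_0,v_x\rangle$. Let $J=\sum_i(1+b_i)/2$, so that $u_c\le J\le k$. The Cauchy–Schwarz inequality gives $\sum_{i<j}b_ib_j\le\frac{k-1}{2k}(\sum_ib_i)^2$, and therefore
$$P_c(y)\ \ge\ 2sJ+2s^2\,\frac{k-1}k\,J(k-J).$$
The right hand side is concave in $J$ and vanishes at $J=0$. At $J=1$ it equals $\beta_k':=2s+2s^2(k-1)^2/k$, and at $J=k$ it equals $2sk\ge\beta'_k$. Hence $P_c(y)\ge\beta'_ku_c$.

By (3.5) and $u_c\le1$,
$$\mathbb E[1-\mathrm{loss}_c(sy)]\ \ge\ \Big(1-0.8^k+\frac{\alpha\beta_k+\beta'_k}{2^{k+1}}\Big)\,u_c.$$
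For $k=1,\dots,6$ the factor in front of $u_c$ is at least $0.763$, $0.765$, $0.767$, $0.770$, $0.783$ and $0.803$ respectively. For $k\ge7$ it is at least $1-0.8^7>0.79$. Lemma 2.3 now yields $\mathbb E[\mathrm{Sat}]\ge0.763\cdot0.999\cdot\mathrm{Opt}\ge0.76\cdot\mathrm{Opt}$. □

## A Proof of Theorem 1.2

The formula $\phi_n$ has $n\ge4$ variables and the following clauses:

- for every set $\{x,y,v\}$ of three variables, the clauses $x\vee\overline y\vee\overline v$, $\ \overline x\vee y\vee\overline v$ and $\overline x\vee\overline y\vee v$, each with weight 1,
- for every variable $x$, the unit clause $x$ with weight $u=\frac14\big(\binom{n-1}2-1\big)$.

This is a Horn formula, and the all-ones assignment satisfies it.

Let $E_d$ be the $d$th elementary symmetric polynomial in the coordinates of $t$. The three clauses on $\{x,y,v\}$ contribute
$$\frac18\Big(21-(t_x+t_y+t_v)+(t_xt_y+t_xt_v+t_yt_v)+3t_xt_yt_v\Big)$$
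to $f$. We sum over all triples, add the unit clauses, and obtain
$$8f(t)=21\binom n3+4un-E_1+(n-2)E_2+3E_3. \tag{A.1}$$

Assume that $N$ variables have been fixed and that their values add up to $m$. Then every free variable $x$ satisfies
$$8\,\partial_xf(t)=-1+(n-2)m+\frac32(m^2-N).$$
For $m=0$ this is strictly negative, so the next variable is set to $-1$, whichever variable is presented. The sum $m$ starts at zero and changes by one in each step. Hence it never becomes positive, regardless of the order and of the tie-breaking rule.

Now consider a complete assignment with $m=\xi n$. Here $E_2=\frac12(m^2-n)$ and $E_3=\frac16(m^3-(3n-2)m)$. By (A.1), the satisfied weight is
$$\frac{n^3}{16}\Big(F(\xi)+O\big(\tfrac1n\big)\Big),\qquad\text{where } F(\xi)=8+\xi^2+\xi^3.$$
The optimum corresponds to $F(1)=10$, whereas Johnson's algorithm ends with $\xi\le0$. On $[-1,0]$ the function $F$ has its unique maximum at $\xi=-\frac23$, and $F(-\frac23)=\frac{220}{27}$. Thus the ratio is at most $\frac{22}{27}+O(\frac1n)$, and Theorem 1.2 follows. □

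**Remark:** For 5CNF formulae the ratio of the best order is strictly smaller than $\frac{22}{27}$. Measure weights in units of $n^3/16$ and let $\delta,\eta>0$ be small. Add to $\phi_n$ all clauses with five positive literals, with equal weights of total $\delta$. Reduce the total weight of the unit clauses, evenly, by $\frac{5\delta}{16}+\eta$.

At $m=0$ these changes add $-\frac\eta2+o(1)$ to $n\,\partial_xf(t)$, so for large $n$ the algorithm still ends with $\xi\le0$. The function $F$ is replaced by $F(\xi)+\delta G(\xi)-\eta\,\frac{1+\xi}2$, where
$$G(\xi)=1-\Big(\frac{1-\xi}2\Big)^5-\frac5{32}(1+\xi).$$
Since $-\frac23$ is the unique maximizer of $F$ on $[-1,0]$, the maximum of $F+\delta G$ on this interval is $F(-\frac23)+\delta G(-\frac23)+o(\delta)$. But
$$G(-\tfrac23)<0.547<0.560<\tfrac{22}{27}\,G(1).$$
Hence the ratio drops below $\frac{22}{27}$ if we choose first $\delta$ and then $\eta$ sufficiently small.
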